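# Dynamic SFT with Structured Measurements: Queries Faster Than Reading the Sketch

Claude

*Autonomous unpublished manuscript*

Cao and Song introduced a dynamic sparse Fourier transform for signals $x_i=v_i^\top Hv_i$. The vectors $v_1,\dots,v_n\in\mathbb R^d$ change over time, and a query $H$ asks for a near-best $k$-sparse approximation of $x$. Their data structure spends $\widetilde O(kd^2)$ time per update and per query. This is the size of the stored sketch, so a better sample complexity can save only logarithmic factors. We improve both bounds polynomially, with the same $\ell_2/\ell_2$ guarantee. For $k\ge d^2$ and constant accuracy, a query takes $\widetilde O(kd^{1.626})$ time and an update takes $\widetilde O(d^{2.743})$ worst-case time, independently of $k$. The query exponent tends to $3/2$ as $\log k/\log d$ grows. A second data structure essentially keeps the original query time and has update time $\widetilde O(d^{1.679})$ for every $k$.

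## 1. Introduction

The discrete Fourier transform of $x\in\mathbb C^n$ is

$$(Fx)_t=\sum_{i=1}^n x_i\exp(-2\pi\mathbf i\,ti/n),\qquad t\in[n].$$

The FFT evaluates and inverts it in $O(n\log n)$ time [2]. When only the $k$ largest entries of $x$ matter, sparse Fourier transforms find them from $k\log^{O(1)}n$ entries of $Fx$, in comparable time [3–6].

Cao and Song [1] posed a dynamic version of this task. The signal is $x=Uh$, where row $i$ of $U\in\mathbb R^{n\times d^2}$ is $\mathrm{vec}(v_iv_i^\top)$. An update replaces one $v_i$, and a query supplies $h$. Their data structure stores $\Phi U$, where $\Phi$ consists of $m=k\log n\log(n/k)$ rows of $F$. A query multiplies this sketch by $h$, locates the heavy coordinates, and computes their values exactly. An update rewrites the sketch.

Both operations therefore cost about $kd^2$. Sparse recovery needs $\Omega(k\log(n/k))$ nonadaptive measurements even for an arbitrary $\Phi$ [8]. Hence no other choice of sketch takes this design below $kd^2$.

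We show that a query does not need to read the whole sketch. We prepare a dictionary of $\widetilde O(d^2)$ signals and a set of exceptional coordinates. For each query, a combination of a polynomially small fraction of the dictionary reproduces the heavy entries of $Uh$ outside the exceptional set, up to an error controlled by the tail. The Fourier measurements of this combination are cheap to assemble, and the exceptional coordinates are cheap to evaluate because the rows have rank one. We also maintain these objects under updates, in time independent of $k$ when $k\ge d^2$.

## 2. Related Work

**Sparse Fourier transform.** The decoder of [1] follows Hassanieh, Indyk, Katabi and Price [4]. Indyk and Kapralov [5] reached $O(k\log n)$ samples, and Kapralov [6] did so in sublinear time. Cheraghchi and Lyu [7] treat every dimension and remove dynamic-range assumptions by a charging argument. Used in the design of [1], all of these leave the query and update times at $\Omega(kd^2)$. Our frequency locator (Lemma A.5) is a standard one in the style of [3, 4].

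**Heavy entries of a matrix-vector product.** Van den Brand, Lee, Sidford and Song [9] use the same sketch-and-verify scheme with general sketches, which again costs $\widetilde O(kd^2)$ here. Kannan, Bhattacharyya, Kacham and Woodruff [10] scan the rows of high leverage score. At threshold $1/k$ there can be order $kd^2$ such rows. Fuchs, Gross, Krahmer, Kueng and Mixon [11] precompute the images of a fixed family of vectors, as we do, but their query time is at least linear in $n$. To our knowledge, $\widetilde O(kd^2)$ was the best query time for large $n$ even without the restriction to Fourier measurements.

**Sampling and maintenance.** We use several known ideas. Leverage overestimates from a uniform sample are due to Cohen et al. [12], and estimating leverage by random projection is due to Spielman and Srivastava [13]. Sampled rows are extracted from heavy-hitter sketches in [14], and through random rescaling in [15, 16]. The iteration in our query is of Papoulis–Gerchberg type [17]. Lazy updates with rectangular matrix multiplication appear in [18], and background rebuilding in [19]. Our contribution is the short dictionary representation of a query and the data structures built on these tools.

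## 3. Problem Formulation

### 3.1. Notations

Let $n\ge2$, $1\le k\le n$ and $\epsilon,\delta\in(0,1)$. Put $D=d^2$ and $u_i=\mathrm{vec}(v_iv_i^\top)$. All vector norms are Euclidean. We write $x_L$ and $A_L$ for the vector $x$ and the matrix $A$ with the entries or rows outside $L$ set to zero, and $A^+$ for the pseudoinverse. Let $\mathrm{err}_k(x)=\min_{k\text{-sparse }z}\|x-z\|$.

The notation $\widetilde O$ hides powers of $\log(nd/(\epsilon\delta))$. "With high probability" (w.h.p.) means failure probability at most $(nd/\epsilon)^{-c}$ for a constant $c$ as large as we wish. As in [1], we count exact arithmetic operations.

**Definition 3.1** (Matrix multiplication). *$\mathcal T_{\rm mat}(r_1,r_2,r_3)$ is the time to multiply an $r_1\times r_2$ matrix by an $r_2\times r_3$ matrix. The exponent of $\mathcal T_{\rm mat}(d,d^a,d)$ is $\omega(a)$, and it is unchanged by permuting the three dimensions. Let $\omega=\omega(1)$ and $\alpha=\max\{a:\omega(a)=2\}$.*

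It is known that $\omega<2.3714$ and $\omega(2)<3.2501$ [20], that $\alpha>0.3213$ [21], and that $\omega(a)-a\to1$ as $a\to\infty$ [22]. Recent preprints give $\omega\le9/4$ [23] and $\omega(a)\le1+a+1/(4a)$ for $a\ge1/2$ [24, 25]. We use these preprints only for the bracketed figures in Section 4.3.

### 3.2. Structured Fourier Measurement-based Data Structure

A *Fourier measurement* of $x$ is an entry of $Fx$. To *verify* $x=Uh$ on $L$ is to compute $x_L$ exactly.

**Definition 3.2** (SFM data structure, [1, Definition 3.4 and Theorem D.1]). *An SFM data structure is based on Fourier measurements and verification, and supports three operations.*

- *Init$(v_1,\dots,v_n)$ preprocesses the vectors.*
- *Update$(i,v)$ sets $v_i\leftarrow v$.*
- *Query$(h)$ returns a $k$-sparse $y$ with*

$$\|y-Uh\|\le(1+\epsilon)\,\mathrm{err}_k(Uh)+\delta\|Uh\|.\tag{1}$$

As in [1], the guarantee is "for each": the sequence of operations does not depend on the random choices. The analysis in [1] gives success probability $3/4$ per query. Ours gives $1-n^{-10}$.

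## 4. Our Result - Faster Data Structures

### 4.1. Main Result

**Theorem 4.1** (Main result, special case of Theorem D.1). *There is an SFM data structure using $\widetilde O(nd+\epsilon^{-2}(k+d^2)d^2)$ space, with the following worst-case times.*

- *Init takes $\widetilde O\big((n+\epsilon^{-2}(k+d^2))\,d^{2.743}\big)$.*
- *Update takes $\widetilde O\big(\epsilon^{-2}(1+d^2/k)\,d^{2.743}\big)$.*
- *Query takes $\widetilde O\big(\epsilon^{-1}(kd^{1.626}+d^{3.251})\big)$.*

*Moreover, for every $c>0$ there is a constant $a$ such that, when $k\ge d^a$, the query time can be made $\widetilde O(\epsilon^{-1}kd^{3/2+c})$.*

The vectors are arbitrary, and no bound depends on a condition number. For constant $\epsilon$, both Query and Update are polynomially faster than in [1] once $k\ge d^{1.38}$.

### 4.2. Faster Updates for Every Sparsity

**Theorem 4.2** (Proved in Section E). *For every constant $c\in(0,\alpha)$ there is an SFM data structure using $\widetilde O(nd+\epsilon^{-1}kd^2)$ space, with the following worst-case times.*

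- *Init takes $\widetilde O(nd^{2-\alpha+c}+\epsilon^{-1}kd^{2+c})$.*
- *Update takes $\widetilde O(d^{2-\alpha+c})$.*
- *Query takes $\widetilde O(\epsilon^{-1}kd^2+d^{2+c})$.*

Here an update costs less than writing down the new row of $U$.

### 4.3. Comparison

The table takes $\epsilon$ constant and $k\ge d^2$, and omits logarithms. All three structures then use space $nd+kd^2$. Brackets show the exponents obtained from [23–25].

| | Query | Update |
|---|---|---|
| Cao and Song [1] | $kd^2$ | $kd^2$ |
| Theorem 4.1 | $kd^{1.626}$ [$kd^{1.563}$] | $d^{2.743}$ [$d^{2.563}$] |
| Theorem 4.2 | $kd^2$ | $d^{1.679}$ [$d^{1.501}$] |

## 5. Our Result - A Lower Bound for Maintaining Measurements

The structure of Theorem 4.2 maintains exact Fourier measurements without branching on the input values. For that task its update exponent is optimal when $k/\epsilon$ and $\log(n/\delta)$ are $d^{o(1)}$.

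**Theorem 5.1.** *Let $n\ge d^2$. Consider a data structure that starts from zero vectors, supports Update, and returns one fixed measurement $(FUh)_t$ on input $h$. Suppose it uses only $+,-,\times,/$ and never branches on the entries of $v_i$ or $h$. If the measurement costs $d^{2+o(1)}$ operations, then Update cannot cost $O(d^{2-\alpha-c})$ for any constant $c>0$.*

*Proof.* Suppose it can. We may take $c\le1$ and $d$ even. Make $r=\lfloor d^{\alpha+c}\rfloor$ updates $v_i=(p_i,q_i)$ with $p_i,q_i\in\mathbb R^{d/2}$. Query the matrix whose upper right block is $H_0$ and whose other blocks vanish. This gives a circuit of size $d^{2+o(1)}$ for $\sum_{i\le r}F_{t,i}\,p_i^\top H_0q_i$. Rescaling the inputs $p_i$ removes the factors $F_{t,i}$.

By the Baur–Strassen theorem [26], a circuit only a constant factor larger computes all first partial derivatives. Those with respect to $H_0$ form $\sum_ip_iq_i^\top$, a general $(d/2)\times r\times(d/2)$ product. Hence $\omega(\alpha+c)=2$, contradicting the definition of $\alpha$. □

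## 6. Technical Overview

In this section $\epsilon$ is constant and logarithms are ignored.

### 6.1. Verification

As observed in [1], fast matrix multiplication speeds up verification. In a large batch one coordinate costs $d^\beta$, where $\beta=1.251$. One row of the sketch costs $d^2$. We therefore verify more coordinates in order to read less of the sketch.

### 6.2. Dictionary

Fix $p\in(0,1]$. We set aside a set $K$ of about $D/p$ rows so that, after a mild reweighting, any $k$ other rows have total leverage about $pk$. We then draw a leverage-score sample $R$ of about $D$ remaining rows, forming a matrix $B$. Only about $s=pk$ of the $k$ heavy coordinates of a query fall in $R$. The dictionary consists of the columns of $U_{K^c}B^+$, and we store their Fourier measurements.

### 6.3. Query

We verify $x$ on $R$ and keep its $s$ largest entries there. The corresponding $s$ dictionary signals reconstruct $x$ outside $K$ with error comparable to the tail. A few alternating projections adjust the same $s$ coefficients until the squared error on the heavy coordinates is an $\epsilon$ fraction of the squared tail. This is enough to locate those coordinates.

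Assembling the measurements costs $ks$, and verifying $K$ costs $(kD/s)\,d^\beta$. The two balance at $s=d^{1+\beta/2}$.

### 6.4. Update

The dictionary is built for an old copy of $U$. Rows changed since then are treated as additional heavy coordinates, so one rebuild per $k$ updates suffices. A rebuild cannot scan all $n$ rows, so it finds $K$ and $R$ from Fourier measurements too. The signals used for this have unbounded dynamic range, which we handle by a peeling procedure driven by their exact norms.

## 7. Conclusion

The size of the sketch is not a barrier for either queries or updates in the SFM problem. It remains open whether queries can be answered in $kd^{1+o(1)}$ time for large $k$, and whether $kd^2$ can be beaten polynomially when $k\le d$.

# Appendix

**Roadmap.** Section A collects the tools. Section B defines the main data structure and bounds its running time. Section C proves that queries are correct, and Section D assembles the main theorem. Section E proves Theorem 4.2. Section F lists limitations.

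## A. Preliminaries

In Sections A–D we fix constants $a\ge1$, $\beta\in(1,2]$ and $\mu$, and assume

$$\omega(a)<a+\beta,\qquad \mu>2\omega-2,\qquad \mu\ge2+\beta/2,\qquad d^a\le k+D.\tag{2}$$

### A.1. Matrix Tools

**Fact A.1.** *Two $D\times D$ matrices can be multiplied in $O(Dd^\mu)$ time. In the same time, given $C\succeq0$, one can compute $Y\in\mathbb R^{D\times D}$ with $YY^\top=C^+$.*

For the second statement, find a maximal nonsingular principal submatrix by [27]. Its recursive Cholesky factorization gives $C=XX^\top$ with $X$ of full column rank. Take $Y=X(X^\top X)^{-1}$, padded with zeros. These recursive matrix algorithms use workspace linear in their input and output.

**Lemma A.2** (Verification). *For any $h\in\mathbb R^D$, verifying $Uh$ on $L$ takes $O((|L|+k+D)d^\beta)$ time.*

*Proof.* Write $h=\mathrm{vec}(H)$. Stack the $v_i^\top$, $i\in L$, in blocks of $\lceil d^a\rceil$ rows. Multiply each block by $H$ in $O(d^{a+\beta})$ time, and take the inner product of row $i$ with $v_i$. The total is $O((|L|+d^a)d^\beta)$, and $d^a\le k+D$. □

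**Fact A.3** (Matrix Chernoff, [29, Theorem 1.1]). *Let $X_i$ be independent random matrices of dimension at most $D$, with $0\preceq X_i\preceq\nu I$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-De^{-1/(8\nu)}$.*

### A.2. Polynomial Tools

**Fact A.4** ([28, Chapters 8–10]). *Interpolation at $N$ distinct points takes $\widetilde O(N)$ time. Given $r$ pairs $(c_i,z_i)$, the sums $\sum_ic_iz_i^t$ for $0\le t<N$ take $\widetilde O(N+r)$ time in total.*

These sums are the coefficients of $\sum_ic_i/(1-z_iX)$. One adds the fractions along a balanced tree and divides power series once.

### A.3. Locating Frequencies

**Lemma A.5** (Locator). *Let $\kappa\in\mathbb N_+$ and $1/\delta_0>1$ be at most polynomial in $nd/(\epsilon\delta)$. There is a random matrix $\Phi$ of rows of $F$, called a $(\kappa,\delta_0)$-locator, with the following properties.*

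1. *Its row indices form $\widetilde O(1)$ progressions $(b+\sigma t)_{0\le t<N}$ modulo $n$, where $N=\widetilde O(\kappa)$ and each $\sigma$ is a unit.*
2. *For any $z$, the product $\Phi z$ can be computed in $\widetilde O(\kappa+\|z\|_0)$ time.*
3. *A procedure Locate$(\Phi x)$ returns $\widetilde O(\kappa)$ indices in $\widetilde O(\kappa)$ time. For each fixed $x$, w.h.p. they include every $i$ with $|x_i|^2>\mathrm{err}_\kappa(x)^2/\kappa+\delta_0^2\|x\|^2$.*

*Proof.* Write $\mathrm e(\theta)=e^{2\pi\mathbf i\theta}$, and let $|\theta|_\circ$ be the distance from $\theta$ to $\mathbb Z$. Put $l_0=\lceil\log_2n\rceil$, $\nu=l_0+1$ and $\zeta=1/(1000(l_0+2))$. Let $Q=\lceil4\nu\kappa/\zeta\rceil$, let $g$ be the least integer with $4^{-g}\le\zeta\delta_0^2$, and let $N=Qg$. Define

$$G(\theta)=\Big(\frac1Q\sum_{t=0}^{Q-1}\mathrm e(t\theta)\Big)^g=\sum_{t=0}^{N-1}G_t\,\mathrm e(t\theta).$$

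Then $|G|\le1$, and $|G(\theta)|\le2^{-g}$ for $|\theta|_\circ\ge1/Q$. Since $|G(\theta)-1|\le2\pi N|\theta|_\circ$, we also have $|G(\theta)|\ge1/2$ for $|\theta|_\circ\le1/(16N)$.

One trial draws a uniform unit $\sigma$ and a uniform residue $b_0$. It uses the starting points $b_0$ and $b_0+2^l$, $0\le l\le l_0$. Let $N'$ be the least power of two with $N'\ge8N$. For each starting point $b$, one FFT gives, for all $j\in[N']$,

$$Y_j(b)=\sum_{t<N}G_t\,\mathrm e(tj/N')(Fx)_{b+\sigma t}=\sum_{i}x_i\,\mathrm e(-bi/n)\,G(j/N'-\sigma i/n).$$

Fix $i$ as in item 3, and let $j/N'$ be the grid point nearest to $\sigma i/n$. The $i$-th term of $Y_j(b)$ has modulus at least $|x_i|/2$. Call the sum of the other terms the noise.

Say that $i'\ne i$ *collides* if $|\sigma(i-i')/n|_\circ\le2/Q$. If $\sigma$ were uniform over all residues, $\sigma(i-i')/n$ would be uniform on a finite subgroup of $\mathbb R/\mathbb Z$. It would then be nonzero and within $2/Q$ of zero with probability at most $4/Q$. Units never give zero, and they form at least a $1/\nu$ fraction of the residues. So $i'$ collides with probability at most $4\nu/Q$. If it does not collide, its filter value is at most $2^{-g}$ in modulus.

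Let $\mathcal I$ be the event that none of the $\kappa$ largest coordinates collides. It has probability at least $1-\zeta$. Each starting point is uniform, so Parseval's identity gives

$$\mathbb E\big[|\text{noise}|^2\,\mathbf 1_{\mathcal I}\big]\le(4\nu/Q)\,\mathrm{err}_\kappa(x)^2+4^{-g}\|x\|^2\le\zeta|x_i|^2.$$

By Markov's inequality, all $l_0+2$ noise terms are at most $|x_i|/20$ with probability at least $1-\zeta-0.4>1/2$. In that case the phase of $Y_j(b_0)/Y_j(b_0+2^l)$ gives $2^li/n \bmod 1$ to within $1/8$, for every $l$.

Now go from $l=l_0$ down to $0$. The estimate of $2^{l+1}i/n$ has two halves modulo 1, and we choose the one nearer to the phase measured for $l$. The error halves each time and ends at most $1/(8n)$, so rounding yields $i$.

Locate does this for every $j$, skipping undefined phases, in $\widetilde O(1)$ independent trials. This proves items 1 and 3. Item 2 follows from item 1 and Fact A.4. □

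## B. Running Time Analysis

### B.1. The Data Structure

We describe one copy, which succeeds with constant probability. Its parameters are

$$\gamma=\frac{\epsilon}{4000},\quad p=\min\Big\{1,\frac{\epsilon d^{1+\beta/2}}k\Big\},\quad \Lambda=\frac{8\ln(100D)}\gamma,\quad s=\lceil1800\Lambda pk\rceil,\quad\tau=\lceil1/\gamma\rceil.$$

In particular,

$$s=\widetilde O(d^{1+\beta/2}),\qquad D/p\le D+\epsilon^{-1}kd^{1-\beta/2}.\tag{3}$$

**Random choices.** Init draws the following independently.

- A set $S\subseteq[n]$ containing each index independently with probability $p$. Put $w_i=1/p$ for $i\in S$ and $w_i=1$ otherwise, so that $\mathbb Ew_i\le2$.
- Independent uniform numbers $\xi_1,\dots,\xi_n\in(0,1)$.
- Standard Gaussian $\Gamma_0\in\mathbb R^D$ and $\Gamma\in\mathbb R^{D\times t_0}$, where $t_0=\lceil32\ln(200n)\rceil$.
- A $(\kappa,\delta_0)$-locator $\Phi$ with $\kappa=\lceil k/\gamma\rceil$ and $\delta_0=\delta/(40\sqrt k)$.

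**Summary.** A *snapshot* $U^\circ$ is an earlier version of $U$. Until the end of Section C, $u_i$ denotes its $i$-th row. Let

$$C=\sum_{i\in S}u_iu_i^\top,\qquad YY^\top=C^+,\qquad Z=\sqrt{2/t_0}\,Y\Gamma.$$

If $u_i\in\mathrm{range}(C)$, put $\lambda_i=u_i^\top C^+u_i$ and $\widetilde\lambda_i=\|Z^\top u_i\|^2$. Otherwise put $\lambda_i=\widetilde\lambda_i=\infty$. Thus $\lambda_i$ is the least $\lambda\ge0$ with $u_iu_i^\top\preceq\lambda C$. Define $K=\{i:\widetilde\lambda_i>3\}$ and, for $i\notin K$,

$$\ell_i=pw_i\widetilde\lambda_i,\qquad q_i=\min\{1,\Lambda\ell_i\},\qquad R=\{i\notin K:\xi_i<\Lambda\ell_i\}.$$

Given $S$ and $\Gamma$, each $i\notin K$ lies in $R$ independently with probability $q_i$. Let $B$ have rows $\sqrt{w_i/q_i}\,u_i^\top$, indexed by $i\in R$, and put

$$P=BB^+,\qquad M=\Phi\,U^\circ_{K^c}B^+.$$

The *summary* of $U^\circ$ is $(K,R,(q_i)_{i\in R},P,M)$.

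**Epochs.** Updates are grouped into epochs of length $k$. Init builds the first summary. During each later epoch, a background procedure Rebuild computes the summary of the matrix as it stood at the start of that epoch. Each update performs a $1/k$ fraction of this work.

Queries use the last completed summary. The set $E$ of indices updated since its snapshot has $|E|\le2k$. A search tree over the last $2k$ updates provides $E$ and the old vectors.

**Algorithm 1** Rebuild

1. Bring $\Phi U^\circ$, $C$ and the ladders of Section B.4 up to the new snapshot.
2. Compute $Y$ and $Z$.
3. Find $K$, $R$ and $(q_i)_{i\in R}$.
4. Compute $P$ and $M$.

**Algorithm 2** Query$(h)$, where $x=Uh$ and $x^\circ=U^\circ h$

1. Verify $x^\circ$ on $R\cup E$.
2. Order $R$ with the members of $E$ first and the rest by decreasing $|x_i^\circ|$, breaking ties by index. Let $J$ be the first $\min\{s,|R|\}$ indices.
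3. Set $\phi_0=(\sqrt{w_i/q_i}\,x_i^\circ)_{i\in J}$ and $\phi_{t+1}=(I-P_{J,J})\phi_t$. Let $\psi=\sum_{t=0}^{\tau-1}\phi_t$, extended by zeros to $R$.
4. Set $L=K\cup E\cup\mathrm{Locate}(M\psi-\Phi x^\circ_{E\setminus K})$.
5. Verify $x$ on $L$ and return the $k$ entries of $x_L$ largest in magnitude.

### B.2. Size of the Summary

We first bound $K$ and $R$. The proof of (b) is the leave-one-out argument of [12].

**Lemma B.1** (Size of the summary). *For a fixed snapshot, the following all hold with probability at least $0.97$.*

- *(a) $\lambda_i\le\widetilde\lambda_i\le3\lambda_i$ for all $i$.*
- *(b) $\sum_i\min\{1,\lambda_i\}\le200D/p$.*
- *(c) $\sum_{i\notin K}\min\{1,\Lambda\ell_i/\xi_i\}\le100(1+603\Lambda D\ln n)$.*

*Property (a) implies $K\cap S=\emptyset$. Together they imply $|K|\le200D/p$ and $|R|=\widetilde O(D/\epsilon)$.*

*Proof.* If $0<\lambda_i<\infty$, then $t_0\widetilde\lambda_i/(2\lambda_i)$ is chi-squared with $t_0$ degrees of freedom. It leaves $[t_0/2,3t_0/2]$ with probability at most $2e^{-t_0/32}$. So (a) fails with probability at most $0.01$.

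On $S$, the $\lambda_i$ are the leverage scores of the rows in $S$. They are at most 1 and sum to at most $D$. Let $\lambda_i'$ be the score of $i$ computed with $S\cup\{i\}$ in place of $S$. It is independent of the event $i\in S$, so

$$p\,\mathbb E\sum_i\lambda_i'=\mathbb E\sum_{i\in S}\lambda_i\le D.$$

For $i\in S$ we have $\lambda_i'=\lambda_i$. Otherwise $\lambda_i'=\lambda_i/(1+\lambda_i)$, read as 1 when $\lambda_i=\infty$. In both cases $\min\{1,\lambda_i\}\le2\lambda_i'$. By Markov's inequality, (b) fails with probability at most $0.01$.

Under (a), every $i\in K$ has $\lambda_i>1$. This gives $K\cap S=\emptyset$ and, with (b), the bound on $|K|$. Outside $K$ we have $\widetilde\lambda_i\le3\min\{1,\lambda_i\}$. So (a) and (b) give

$$\sum_{i\notin K}\ell_i=\sum_{i\in S}\widetilde\lambda_i+p\sum_{i\notin K\cup S}\widetilde\lambda_i\le603D.$$

For $c\ge0$ we have $\mathbb E\min\{1,c/\xi_i\}\le1/n+c\ln n$. Hence, given (a) and (b), property (c) fails with probability at most $0.01$. Every $i\in R$ contributes 1 to the sum in (c), which bounds $|R|$. □

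### B.3. Running Time of Peeling

Let $W\in\mathbb R^{n\times D}$ be a matrix whose rows can each be produced in $\widetilde O(D)$ time. A *ladder of height $\kappa_0$* for $W$ consists of $W^\top W$ and the products $\Phi_jW$ for $1\le2^j\le8\kappa_0$. Here $\Phi_j$ is an independent $(2^{j+2},2^{-j/2-1})$-locator. For a fixed vector $r\ne0$, it finds w.h.p. every $i$ with $r_i^2\ge\|r\|^2/2^j$.

**Lemma B.2** (Peeling). *Let $W$, $z\in\mathbb R^D$ and $\theta\ge0$ be independent of the $\Phi_j$. Put $x=Wz$ and $\mathcal H=\{i:x_i^2>\theta\}$. If $|\mathcal H|\le\kappa_0$ and $\|x_{\mathcal H^c}\|^2\le\kappa_0\theta$, then w.h.p. we can compute $\mathcal H$ in $\widetilde O(\kappa_0D+D^2)$ time.*

*Proof.* Compute all the $\Phi_jx$, and $\|x\|^2=z^\top W^\top Wz$. We maintain a set $L\subseteq\mathcal H$, the residual energy $\rho=\|x_{L^c}\|^2$ and a level $j$. Initially $L=\emptyset$ and $j=0$. While $\rho>0$, do the following step.

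- Run Locate on $\Phi_jx_{L^c}$ and evaluate the returned coordinates. Add to $L$ those with $x_i^2\ge\rho/2^j$ and $x_i^2>\theta$.
- If $\rho/2^j\le\theta$, stop.
- Otherwise compute the new residual energy $\rho'$. If $\rho'\le\rho/2$, call the step *halving* and reset $j$ to 0. If not, increase $j$ by one. Set $\rho\leftarrow\rho'$.

Consider the run in which every call to Locate succeeds. It is determined by $x$ and $\theta$, and when it stops, $L=\mathcal H$.

Take a step at level $j$ that is neither final nor halving. After it, every residual entry has square less than $\rho/2^j$. Since $\theta<\rho/2^j$,

$$\rho/2<\rho'\le\kappa_0\rho/2^j+\kappa_0\theta\le2\kappa_0\rho/2^j.$$

So $2^{j+1}<8\kappa_0$, and the next level exists. If the next step is halving, it removes energy at least $\rho'/2>\rho/4$, and hence more than $2^{j+1}/8$ entries. A halving step at level 0 removes at least one entry. Thus a halving step at any level $j$ removes at least $2^j/8$ entries.

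Between resets the numbers $2^j$ form a geometric series. Summing over all steps gives $\sum2^j\le16|\mathcal H|+16\kappa_0\le32\kappa_0$. By a union bound over these at most $32\kappa_0$ fixed residuals, w.h.p. the actual run is this one.

A step at level $j$ costs $\widetilde O(2^jD)$, apart from refreshing $\Phi_jx_{L^c}$. We refresh it just before use, subtracting the entries found since its previous use by Lemma A.5(2). Each entry is subtracted at most once per level, so all refreshes cost $\widetilde O(\kappa_0)$. □

For $\theta>0$, both hypotheses on $x$ follow from $\sum_i\min\{1,x_i^2/\theta\}\le\kappa_0$.

### B.4. Running Time of Update and Init

Let $U'$ have rows $\sqrt{w_i/\xi_i}\,u_i^\top$. Let $\kappa_0$ be $t_0$ times the sum of the right-hand sides of Lemma B.1(b) and (c), rounded up. By (2) and (3),

$$\kappa_0=\widetilde O\big(\epsilon^{-1}(kd^{1-\beta/2}+D)\big),\qquad \kappa_0D\le\kappa_0d^{1+\beta}=\widetilde O\big(\epsilon^{-1}(k+D)d^\mu\big).\tag{4}$$

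If $n>\kappa_0d$, we keep ladders of height $\kappa_0$ for $U^\circ$ and $U'$. Otherwise we keep none.

**Lemma B.3** (Running time of Rebuild). *Rebuild takes $\widetilde O(\epsilon^{-2}(k+D)d^\mu)$ time. When the events of Lemma B.1 hold, it computes the summary w.h.p.*

*Proof.* *Steps 1 and 2.* Consecutive snapshots differ in at most $k$ rows. We update the Fourier measurements column by column with Lemma A.5(2), in $\widetilde O((\kappa+\kappa_0)D)$ time. Each Gram matrix is updated in time $\mathcal T_{\rm mat}(D,2k,D)=O((k+D)d^\mu)$. Step 2 is Fact A.1.

*Step 3.* Let $z_0=(I-C^+C)\Gamma_0$. Almost surely, the support of $U^\circ z_0$ is $\{i:\lambda_i=\infty\}$.

If $n\le\kappa_0d$, compute $U^\circ z_0$ and $U^\circ Z$ in full by Lemma A.2. This takes $\widetilde O(\kappa_0d^{1+\beta})$ time and gives every $\widetilde\lambda_i$. Otherwise apply Lemma B.2 to the following vectors.

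- The vector $U^\circ z_0$, with $\theta=0$. Its support lies in $K$, and $|K|\le\kappa_0$.
- The vector $U^\circ z$ for each column $z$ of $Z$, with $\theta=3/t_0$. By (a) and (b), $\sum_i\min\{1,x_i^2/\theta\}\le t_0\sum_i\min\{1,\lambda_i\}\le\kappa_0$.
- The vector $U'z$ for each column $z$ of $Z$, with $\theta=1/(t_0\Lambda p)$. By (b) and (c), $\sum_i\min\{1,x_i^2/\theta\}\le|K|+t_0\sum_{i\notin K}\min\{1,\Lambda\ell_i/\xi_i\}\le\kappa_0$.

The first call finds exactly the rows with $\lambda_i=\infty$. Any other $i\in K$ has $\|Z^\top u_i\|^2>3$, so some call of the second kind finds it. Any $i\in R$ has $(w_i/\xi_i)\|Z^\top u_i\|^2>1/(\Lambda p)$, so some call of the third kind finds it. For each index found, we compute $\widetilde\lambda_i$ in $\widetilde O(D)$ time and test membership in $K$ and $R$. The total is $\widetilde O(\kappa_0D+D^2)$.

*Step 4.* Forming $\Phi U^\circ_{K^c}=\Phi U^\circ-\Phi U^\circ_K$ one column at a time takes $\widetilde O((\kappa+|K|)D)$. Since $|R|=\widetilde O(D/\epsilon)$, the matrices $B^+=(B^\top B)^+B^\top$, $P$ and $M$ need one pseudoinverse and $\widetilde O(\epsilon^{-2}(1+k/D))$ products of $D\times D$ blocks.

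The time bound now follows from Fact A.1 and (4). To make it unconditional, we abandon Steps 3 and 4 if a level, size or time bound above is exceeded. The copy then returns no candidates until its next summary is ready. □

**Lemma B.4** (Update, Init and space). *Update takes $\widetilde O(\epsilon^{-2}(1+D/k)d^\mu)$ time. Init takes $\widetilde O((n+\epsilon^{-2}(k+D))d^\mu)$ time. The space is $\widetilde O(nd+\epsilon^{-2}(k+D)D)$.*

*Proof.* An update stores one vector and does a $1/k$ fraction of Rebuild. Init is a Rebuild in which Step 1 inserts $n$ rows, $k$ at a time.

The ladders are kept only when $\kappa_0D<nd$, so they occupy $\widetilde O(nd+D^2)$ space. Besides the vectors, the largest other objects are $P$ and $M$. They have $\widetilde O(\epsilon^{-2}D^2)$ and $\widetilde O(\epsilon^{-2}kD)$ entries. □

### B.5. Running Time of Query

**Lemma B.5** (Running time of Query). *Query takes $\widetilde O(\epsilon^{-1}(kd^{1+\beta/2}+d^{2+\beta}))$ time.*

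*Proof.* Steps 1 and 5 verify $\widetilde O(D/p+D/\epsilon+k/\epsilon)$ coordinates. By Lemma A.2 and (3), this and the sorting are within the bound. Step 3 costs $O(\tau s^2)=\widetilde O(\epsilon^{-1}d^{2+\beta})$. Step 4 reads at most $s$ columns of $M$, each of length $\widetilde O(k/\epsilon)$, so it costs $\widetilde O(\epsilon^{-1}kd^{1+\beta/2})$. □

## C. Correctness Proof

Fix a query and write $\Delta=\mathrm{err}_k(x)$. Let $T_0$ index the $k$ entries of $x$ largest in magnitude. Let $T$ consist of $E$ and the indices of the $k$ largest entries outside $E$, or all of them if there are fewer. Ties are broken by index.

The set $T$ is not random, contains $T_0$, and has at most $3k$ elements. Since $x^\circ=x$ outside $E$,

$$\|x^\circ_{T^c}\|\le\Delta.\tag{5}$$

### C.1. Correctness of Sampling

Let $A\in\mathbb R^{n\times D}$ have rows $a_i^\top=\sqrt{w_i}\,u_i^\top$ for $i\notin K$, and zero rows on $K$.

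**Lemma C.1** (Correctness of sampling). *With probability at least $0.93$, the events of Lemma B.1 hold together with the following.*

- *(i) $A_T^\top A_T\preceq2B_T^\top B_T+\gamma A^\top A$.*
- *(ii) $A^\top A\preceq3B^\top B$.*
- *(iii) $R\cap T\subseteq J$.*
- *(iv) $\|(Bh)_{R\setminus T}\|^2\le200\Delta^2$.*

*Proof.* We show that each item adds at most $0.01$ to the failure probability.

For (i) and (ii), condition on any $S$ and $\Gamma$ satisfying Lemma B.1(a). Then $K\cap S=\emptyset$, so $C\preceq pA^\top A$. For $i\notin K$ it follows that

$$a_ia_i^\top\preceq w_i\lambda_iC\preceq\ell_iA^\top A.$$

In particular, $a_i=0$ when $q_i=0$. The matrix $B_T^\top B_T+\gamma A^\top A$ is therefore a sum of independent positive semidefinite terms with mean $\Sigma=A_T^\top A_T+\gamma A^\top A$. A term with $0<q_i<1$ is at most

$$\frac{a_ia_i^\top}{\Lambda\ell_i}\preceq\frac{A^\top A}\Lambda\preceq\frac\Sigma{\gamma\Lambda}.$$

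The other terms are deterministic and can be split into pieces obeying the same bound. Normalize by $\Sigma$ on its range and apply Fact A.3. The sum is at least $\Sigma/2$, except with probability $De^{-\gamma\Lambda/8}=0.01$. Rearranging gives (i). The same argument with $[n]$ in place of $T$ gives $(1-\gamma)A^\top A\preceq2B^\top B$, and hence (ii).

For (iii) and (iv) we do not condition. By the definition of $K$, we have $q_i\le3\Lambda pw_i$ for $i\notin K$. So $\mathbb E|R\cap T|\le18\Lambda pk$, and $|R\cap T|\le s$ with probability at least $0.99$. The set $R\cap T$ is an initial segment of the order in Step 2 of Query. This gives (iii).

Finally, (5) gives $\mathbb E\|(Bh)_{R\setminus T}\|^2\le\sum_{i\notin T}\mathbb E[w_i](x_i^\circ)^2\le2\Delta^2$. Markov's inequality gives (iv). □

### C.2. Correctness of the Iteration

Put $h'=h-B^+\psi$. This vector appears only in the analysis.

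**Lemma C.2** (Correctness of the iteration). *We always have $\|Bh'\|\le\|(Bh)_{R\setminus J}\|$ and $\|(Bh')_J\|^2\le\gamma\|(Bh)_{R\setminus J}\|^2$.*

*Proof.* Let $f_0=Bh$ and $f_{t+1}=f_t-P(f_t)_J$. By induction, the restriction of $f_t$ to $J$ is $\phi_t$. Hence $f_\tau=Bh-P\psi=Bh'$.

Every $f_t$ lies in the range of the orthogonal projection $P$. So $f_{t+1}=P(f_t)_{R\setminus J}$, and

$$\|f_{t+1}\|^2\le\|f_t\|^2-\|\phi_t\|^2.$$

This gives $\|f_\tau\|\le\|f_1\|\le\|(Bh)_{R\setminus J}\|$, and also $\sum_{t=1}^\tau\|\phi_t\|^2\le\|f_1\|^2$. Since $0\preceq I-P_{J,J}\preceq I$, the norms $\|\phi_t\|$ do not increase. Therefore $\|\phi_\tau\|^2\le\|f_1\|^2/\tau\le\gamma\|f_1\|^2$. □

Neither bound involves the entries on $J$. This is why the outdated rows in $E$ do no harm, however large their values are.

### C.3. Correctness of Query

**Lemma C.3** (Correctness of Query). *With probability at least $0.9$, the list $L$ of Algorithm 2 satisfies*

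$$\|x_{T_0\setminus L}\|^2\le\epsilon\Delta^2+\delta^2\|x\|^2.\tag{6}$$

*Proof.* Assume the events of Lemma C.1, and that Rebuild computed the summary. By (iii), (iv) and Lemma C.2,

$$\|Bh'\|^2\le200\Delta^2,\qquad\|B_Th'\|^2\le200\gamma\Delta^2.$$

Let $\eta=U^\circ_{K^c}h'$. Since $w_i\ge1$, we have $|\eta_i|\le|(Ah')_i|$ for all $i$. Thus (ii) and (i) give

$$\|\eta\|^2\le\|Ah'\|^2\le600\Delta^2,\qquad \|\eta_T\|^2\le2\|B_Th'\|^2+\gamma\|Ah'\|^2\le1000\gamma\Delta^2.\tag{7}$$

We have $M\psi=\Phi(x^\circ_{K^c}-\eta)$. So the input to Locate is exactly $\Phi x'$, where

$$x'=x_{(K\cup E)^c}-\eta.$$

As defined from the summary, $x'$ depends only on $S$, $\Gamma$, $\xi$ and the operations, so it is independent of $\Phi$. By (7), $\|\eta\|\le25\Delta$. Hence $\mathrm{err}_\kappa(x')\le26\Delta$ and $\|x'\|\le26\|x\|$. By Lemma A.5, w.h.p. every $i\notin L$ satisfies

$$|x'_i|^2\le\frac{676}k\Big(\gamma\Delta^2+\frac{\delta^2\|x\|^2}{1600}\Big).\tag{8}$$

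An index $i\notin L$ lies outside $K\cup E$, so $x_i=x_i'+\eta_i$. Therefore

$$\|x_{T_0\setminus L}\|^2\le2\|x'_{T_0\setminus L}\|^2+2\|\eta_T\|^2\le3352\gamma\Delta^2+\delta^2\|x\|^2,$$

where the first step uses $T_0\subseteq T$, and the second uses (7), (8) and $|T_0|=k$. As $\gamma=\epsilon/4000$, this is (6).

Lemma C.1 fails with probability at most $0.07$, and the high-probability events add at most $0.03$. □

## D. Proof of Main Result

**Theorem D.1** (General form of Theorem 4.1). *Assume (2). There is an SFM data structure using $\widetilde O(nd+\epsilon^{-2}(k+d^2)d^2)$ space, with the following worst-case times.*

- *Init takes $\widetilde O((n+\epsilon^{-2}(k+d^2))d^\mu)$.*
- *Update takes $\widetilde O(\epsilon^{-2}(1+d^2/k)d^\mu)$.*
- *Query takes $\widetilde O(\epsilon^{-1}(kd^{1+\beta/2}+d^{2+\beta}))$.*

*Each query satisfies (1) with probability at least $1-n^{-10}$.*

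*Proof.* Run $O(\log n)$ independent copies, and perform Step 5 of Query on the union $L$ of their lists. Lemmas B.4 and B.5 give the time and space bounds.

By Lemma C.3, with probability at least $1-n^{-10}$ some list satisfies (6), and then so does the union. The output $y$ keeps the $k$ largest entries of $x_L$. Hence

$$\|x-y\|^2\le\|x\|^2-\|x_{T_0\cap L}\|^2=\Delta^2+\|x_{T_0\setminus L}\|^2\le(1+\epsilon)\Delta^2+\delta^2\|x\|^2.\tag{9}$$

Taking square roots gives (1). □

Theorem 4.1 follows with $a=2$, $\beta=1.251$ and $\mu=2.743$, for which (2) holds for every $k$. For its last assertion, take $\beta=1+\min\{2c,1/4\}$ and use [22] to choose $a\ge2$ with $\omega(a)<a+\beta$.

## E. Faster Updates for Every Sparsity

We now add a batch of rank-one rows to the sketch without forming those rows. The method interpolates one factor of $v_iv_i^\top$ and takes power sums of the other.

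**Lemma E.1** (Measuring a rank-one batch). *Let $\sigma$ be a unit modulo $n$, and let $I\subseteq[n]$ have $|I|\le Nr$. The matrices*

$$M_t=\sum_{i\in I}F_{b+\sigma t,\,i}\;v_iv_i^\top,\qquad0\le t<N,$$

*can be computed in $\widetilde O(N\cdot\mathcal T_{\rm mat}(d,r,d))$ time in total.*

*Proof.* The numbers $z_i=e^{-2\pi\mathbf i\sigma i/n}$ are distinct, and $F_{b+\sigma t,i}=F_{b,i}z_i^t$. Split $I$ into groups $I_1,\dots,I_r$ of size at most $N$. Apply Fact A.4 to each group and each coordinate. In $\widetilde O(Nrd)$ time this gives vectors $p_{g,j},m_{g,l}\in\mathbb C^d$ with

$$\sum_{j=0}^{N-1}p_{g,j}z_i^j=F_{b,i}v_i\quad(i\in I_g),\qquad m_{g,l}=\sum_{i\in I_g}z_i^lv_i\quad(0\le l<2N).$$

Substituting the first identity into $M_t$ gives

$$M_t=\sum_{g=1}^r\sum_{j=0}^{N-1}p_{g,j}\,m_{g,t+j}^\top.$$

Let $\mathcal P(X)$ and $\mathcal Q(X)$ be the $d\times r$ polynomial matrices whose $g$-th columns are $\sum_jp_{g,j}X^{N-1-j}$ and $\sum_lm_{g,l}X^l$. Then $M_t$ is the coefficient of $X^{N-1+t}$ in $\mathcal P\mathcal Q^\top$. Evaluate both matrices at $O(N)$ roots of unity, multiply at each point, and interpolate entrywise by FFT. □

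*Proof of Theorem 4.2.* Let $\Phi$ be a $(\lceil k/\epsilon\rceil,\delta/\sqrt k)$-locator, with progression length $N=\widetilde O(k/\epsilon)$. Put $r=\lceil d^{\alpha-c/2}\rceil$. Since $\omega(\alpha)=2$, a matrix product with dimensions $d$, $d$ and $\lceil d^\alpha\rceil$ takes $O(d^{2+c/2})$ time.

Use the epochs of Section B.1, now of length $Nr$, with $\Phi U^\circ$ as the summary. The space is $\widetilde O(nd+Nd^2)$.

A rebuild subtracts the old rows and adds the new ones by applying Lemma E.1 to each progression. This costs $\widetilde O(Nd^{2+c/2})$, which is $\widetilde O(d^{2-\alpha+c})$ per update. Init processes $\lceil n/(Nr)\rceil$ such batches.

A query computes

$$\Phi x=(\Phi U^\circ)h+\Phi(x-x^\circ).$$

The first term costs $\widetilde O(Nd^2)$. The vector $x-x^\circ$ is supported on $E$, and $|E|\le2Nr$. We verify $x$ and $x^\circ$ there in blocks of $\lceil d^\alpha\rceil$ vectors, in time

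$$O\big((1+Nr/d^\alpha)\,d^{2+c/2}\big)=O(Nd^2+d^{2+c/2}).$$

Lemma A.5(2) then gives the second term in $\widetilde O(Nr)$ time.

Finally, verify $x$ on $L=\mathrm{Locate}(\Phi x)$ in $\widetilde O(Nd^2)$ time, and return the $k$ largest entries. By Lemma A.5, w.h.p. each missed entry has square at most $(\epsilon\Delta^2+\delta^2\|x\|^2)/k$. So (6) holds, and (9) completes the proof. □

## F. Limitations

Theorem 4.1 improves the query time only when $k$ exceeds $d^\beta$, and we have not optimized logarithmic factors. It verifies more coordinates than [1], stores auxiliary Gram matrices and measurements of a rescaled copy of $U$, and has a factor $\epsilon^{-2}$ in its space and update bounds. Its initialization is slower than the $\widetilde O(nd^2)$ needed to form $\Phi U$ alone.

Theorem 5.1 concerns the maintenance of measurements and is not a lower bound for the recovery problem itself. Both data structures are analyzed in exact arithmetic, for operations chosen independently of the randomness.
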